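# A short proof that finding a best compatible tour is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $x^*$ be a basic optimal solution to the subtour relaxation of the Symmetric Traveling Salesman Problem. A tour is *compatible* with $x^*$ if it uses exactly two edges of every cut of $x^*$-weight 2. Fortini, Letchford, Lodi and Wenger proved that finding a cheapest compatible tour is strongly $\mathcal{NP}$-hard, even for metric costs. We give a simpler proof, by a direct reduction from the directed Hamiltonian circuit problem, in which the relaxation has a unique optimum that depends only on the number of nodes in the input. In a separate argument, we show that, if ties between basic optimal solutions are broken badly, the cheapest compatible tour of a metric instance can cost at least $2-\varepsilon$ times the optimum, for any $\varepsilon>0$.

**Keywords** Traveling salesman problem · Subtour relaxation · Computational complexity

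**Mathematics Subject Classification** 90C27 · 90C59 · 68Q17

## 1 Introduction

An instance of the *symmetric traveling salesman problem* (STSP) consists of a complete graph $(V,E)$ on $n$ vertices, with a cost $c_e$ for each edge. One seeks a cheapest Hamiltonian circuit, or *tour*. The instance is *metric* if the costs obey the triangle inequality. The standard lower bound comes from the *subtour relaxation*:

$$\begin{aligned}
\min\quad & \sum_{e\in E}c_ex_e\\
\text{s.t.}\quad & x(\delta(\{v\}))=2 && (v\in V) && (1)\\
& x(\delta(S))\ge 2 && (\emptyset\ne S\subsetneq V) && (2)\\
& 0\le x_e\le 1 && (e\in E).
\end{aligned}$$

We write $\delta(S)$ for the set of edges between $S$ and its complement, and $x(F)$ for the *weight* $\sum_{e\in F}x_e$ of an edge set $F$. We refer to (1) as the *degree equations*, to (2) as the *subtour elimination constraints* (SECs), and to the feasible region as SEP($n$).

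Fortini et al. [7] studied a heuristic that computes a basic optimal solution $x^*$ and returns a cheapest tour among those that preserve every equality attained by $x^*$ in (2). Such tours are called *compatible*. Their main theorem says that finding a best compatible tour is strongly $\mathcal{NP}$-hard, even in the metric case.

The proof in [7], which is the only earlier one that we know, starts from Hamiltonicity of cubic graphs. It builds $x^*$ from the input graph, so the set of compatible tours varies with the input. To pass between Hamiltonian circuits and tours, it uses an auxiliary Eulerian multigraph, a lemma on traversals of that multigraph, and a case distinction at each vertex.

Our idea is to keep the input out of $x^*$ altogether. For each input size we fix one point, obtained from a wheel, whose compatible tours are just the tours containing a certain perfect matching. The input is a digraph, and it affects only the costs of edges of weight zero. Each node becomes a path and each arc becomes one edge, so a cheap compatible tour can be read directly as a directed Hamiltonian circuit. The Eulerian step and the restriction to cubic graphs both disappear. Feasibility and unique optimality of $x^*$, which [7] leaves to the reader, are proved here in full.

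The remaining sections are arranged as follows. In Sect. 2, we define the fixed point and determine its compatible tours. The hardness theorem is proved in Subsect. 3.1. Subsect. 3.2, which is independent of that proof, concerns the quality of the heuristic: we raise the lower bound of $5/3$ on its worst-case ratio, stated in [7], to 2. Sect. 4 contains some closing comments.

Before proceeding, we record what is borrowed. From [7] we keep the use of costs 0 and 1 to single out a half-integral point containing triangles, and the addition of a constant to make the costs metric. Odd circuits of weight-$1/2$ edges are familiar from fractional matching theory (Balinski [1]). Shrinking circuits of weight-$1/2$ edges is a common device (Boyd and Carr [3]; Boyd and Sebő [4]), as is counting those split by a cut (see, e.g., Bhattacharjee [2]). Replacing each node of a digraph by a path comes from the classical reduction of directed to undirected Hamiltonicity (see Karp [9]).

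## 2 The tight sets of a fixed point

We begin with the terminology of [7].

**Definition** A set $S\subset V$ is *tight* at a point $x\in\mathrm{SEP}(n)$ if $x(\delta(S))=2$. A tour is *compatible* with $x$ if it has exactly two edges in $\delta(S)$ for each such set $S$.

Now let $m\ge3$ be odd, and let $V$ consist of the $4m$ vertices $s_i,u_i,v_i,t_i$, for $i=1,\dots,m$, with indices read modulo $m$. We partition $V$ into $m+1$ odd circuits, namely the triangles and the circuit

$$T_i=(u_i,v_i,s_{i+1})\quad(i=1,\dots,m),\qquad H=(t_1,\dots,t_m).$$

We also define the perfect matching

$$M=\{s_iu_i,\ v_it_i:\ i=1,\dots,m\}.$$

Let $x^*$ take the value 1 on $M$, the value $1/2$ on the edges of the $m+1$ circuits, and the value 0 elsewhere (see Fig. 1).

```
... s1 ===== u1 ----- s2 ===== u2 ----- s3 ===== u3 ----- s4 ...
               \     /           \     /           \     /
                 v1                v2                v3
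                 ||                ||                ||
... ------------ t1 -------------- t2 -------------- t3 ---- ...
```

**Fig. 1** The point $x^*$. Double lines have weight 1 and single lines have weight $1/2$. The top and bottom rows close up cyclically

Shrinking each circuit to a node gives a wheel $W$, with hub $H$, rim $T_1,\dots,T_m$ and edge set $M$. A wheel is simple and 3-connected. In particular, it stays connected when at most two objects, each a node or an edge, are deleted.

**Lemma 1** *The point $x^*$ lies in* SEP($4m$)*, and a tour is compatible with $x^*$ if and only if it contains $M$.*

*Proof* The degree equations clearly hold. Let $\emptyset\ne S\subsetneq V$ satisfy $x^*(\delta(S))\le2$. Suppose that $\delta(S)$ contains $p$ edges of $M$, and that $q$ of the circuits are *split*, i.e., have vertices on both sides of the cut. A split circuit contributes at least 1 to the weight of the cut, so $p+q\le2$.

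Deleting these $p$ edges and $q$ nodes leaves $W$ connected, so the unsplit circuits all lie on the same side of the cut. Replacing $S$ by its complement if necessary, we may assume that $S$ is contained in the union of the split circuits. In particular, $q\geq 1$. If $q=1$, the $M$-edge at each vertex of $S$ crosses the cut, so $S$ is a single vertex. If $q=2$, then $p=0$, so $S$ is a union of $M$-edges joining the two split circuits. As $W$ is simple, there is only one such edge.

Single vertices and edges of $M$ both give cuts of weight exactly 2. Hence no SEC is violated, and these sets and their complements are precisely the tight sets. Finally, a tour has exactly two edges in $\delta(\{a,b\})$ if and only if it uses the edge $ab$. □

## 3 Two negative results

### 3.1 The hardness of finding a best compatible tour

We rely on one classical result.

**Proposition 1** (Karp [9]) *It is $\mathcal{NP}$-complete to decide whether a digraph has a directed Hamiltonian circuit.*

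**Theorem 1** (Fortini et al. [7]) *The best compatible tour problem is strongly $\mathcal{NP}$-hard, even for metric instances whose subtour relaxation has a unique optimal solution.*

*Proof* Let $D$ be a loopless digraph with nodes $1,\dots,m$, where $m\ge3$. We may assume that $m$ is odd. Otherwise, replace one node by an arc whose tail inherits the entering arcs and whose head inherits the leaving arcs; this does not affect Hamiltonicity. On the vertex set of Sect. 2, put

$$c_e=\begin{cases}
0 & \text{if } e\in M,\\
1 & \text{if } e \text{ is an edge of one of } H,T_1,\dots,T_m,\\
2 & \text{if } e=t_is_j \text{ for an arc } (i,j) \text{ of } D,\\
3m+1 & \text{otherwise.}
\end{cases}$$

Every $x\in\mathrm{SEP}(4m)$ has total weight $4m$, of which at most $2m$ lies on $M$. Its cost is therefore at least $2m$, which is the cost of $x^*$. Equality requires $x$ to be 1 on $M$ and 0 on all edges of cost more than 1. The weights of any two consecutive edges on one of the circuits then sum to 1, and since the circuits are odd, these weights all equal $1/2$. Thus $x^*$ is the unique optimum, and in particular it is basic.

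We claim that $D$ is Hamiltonian if and only if some compatible tour costs at most $3m$. Given a Hamiltonian circuit of $D$, replace each node $i$ by the path $s_iu_iv_it_i$, and each arc $(i,j)$ by the edge $t_is_j$. The resulting tour costs $3m$ and contains $M$, so it is compatible by Lemma 1.

Conversely, by Lemma 1, a compatible tour of cost at most $3m$ consists of $M$ and a second perfect matching $N$, whose edges have cost 1 or 2. The only such edges at $u_i$ or $v_i$ belong to the triangle $T_i$. Since $N$ cannot match both $u_i$ and $v_i$ to $s_{i+1}$, it matches them to each other. No $s_j$ can now be matched within its triangle, so each $s_j$ is matched to some $t_i$ for which $(i,j)$ is an arc. The tour therefore consists of the $m$ paths $s_iu_iv_it_i$, joined end to start along arcs of $D$. These arcs form a Hamiltonian circuit, and the claim is proved.

To make the instance metric, add $3m+1$ to every cost. This adds the same amount to the cost of every point of SEP($4m$), tours included. All costs are integers of size $\mathcal O(m)$, so the hardness is strong. □

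**Remark** Bounded costs suffice. If $3m+1$ is replaced by 4, each edge of $N$ costs at least one plus the number of triangles $T_i$ containing exactly one of its ends, and strictly more if its cost is 4. By parity, some edge of $N$ leaves each triangle. So $N$ costs at least $2m+m$, and more if it uses an edge of cost 4. The proof then goes through as before, and adding 4 to all costs gives metric instances with costs in $\{4,5,6,8\}$.

### 3.2 On the worst-case ratio

Theorem 2 of [7] states that, for a suitable choice of basic optimal solution, the ratio between the best compatible tour and the optimal tour of a metric instance can approach $5/3$. The authors ask whether this is the worst case. We show that it is not. Our recursion resembles the one used by Charikar et al. [5] for the asymmetric problem, and we obtain a feasible point by averaging trees, in the manner of Held and Karp [8]. (A compatible tour always exists, by the cactus representation of minimum cuts due to Dinitz et al. [6]; see [7, Sect. 2].)

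**Theorem 2** *For every $\varepsilon>0$, there are a metric instance whose subtour bound equals its optimal tour cost, and a basic optimal solution to its subtour relaxation, such that every tour compatible with that solution costs at least $2-\varepsilon$ times the optimum.*

*Proof* Fix integers $r\ge3$ and $k\ge1$. A *block* of level 0 is a row of $r$ vertices, and its *slabs* are its single vertices. A block of level $j+1$ consists of $r$ slabs placed side by side, each made of two level-$j$ blocks, one above the other. A level-$j$ block thus has $h_j=2^j$ rows and $w_j=r^{j+1}$ columns. Write $h=h_k$ and $w=w_k$.

The instance consists of one level-$k$ block and an extra vertex $z$. An edge between columns $a$ and $b$ costs $\max\{1,|a-b|\}$, and each edge at $z$ costs $w$. These costs are metric. Every feasible point has weight 2 on the edges at $z$ and weight $hw-1$ on the others, so it costs at least $(h+2)w-1$. A tour that visits the columns one after another attains this bound.

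Next, we give each level-$j$ block a random spanning tree, made of edges of cost 1, in which the expected degree of a vertex is $2-1/h_j$ in the first and last columns and 2 elsewhere. At level 0, take the path along the row. To *link* two sets means to add an edge between a uniformly chosen vertex of each. At level $j+1$, start with the trees of the $2r$ sub-blocks and perform two steps:

1. In each slab, link either the first columns or the last columns of its two blocks, with probability $1/2$ each.
2. Link the last column of each slab to the first column of the next slab, if there is one.

The first step raises the expected degrees in the outer columns of each slab to $2-1/(2h_j)$. The second raises them to 2, except in the outer columns of the new block, as required. Call a set *special* if it is a block, a slab, or the union of two neighbouring slabs of a block. Every special set induces a subtree of the final tree.

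Let $x_e$ be the probability that $e$ lies in the final tree, and give weight $1/h$ to each edge from $z$ to the first or last column. The degree equations hold. Hence, for nonempty $S$ with $z\notin S$, and with $E(S)$ denoting the edges inside $S$,

$$x(\delta(S))=2|S|-2x(E(S))\ge2,$$

because a tree has at most $|S|-1$ edges inside $S$. Equality holds for special sets. So $x$ is feasible, and it is optimal since it costs $(h+2)w-1$. Write $x$ as a convex combination of extreme points with positive coefficients, and choose any one of them. It is a basic optimal solution at which all special sets are tight.

Take a tour compatible with this solution, delete $z$, and orient the remaining path. Every special set is the vertex set of a subpath, so the slabs of each block are visited in order, either rightwards or leftwards. Put $\alpha=1-2/r$. In a level-$j$ block, the first and last slabs are at least $\alpha w_j$ columns apart.

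For a subpath $Q$, let $\beta(Q)$ be the smaller of its total leftward and total rightward movement, measured in columns. We claim that

$$\beta(Q)\ge(h_j-1)\alpha w_j$$

when $Q$ is the subpath through a level-$j$ block. This is trivial for $j=0$. For the inductive step, consider a slab of a level-$(j+1)$ block. Its subpath consists of a subpath $Q$ through one level-$j$ block, a joining edge, and a subpath $Q'$ through the other. By symmetry, suppose that $Q$ runs rightwards, so that its rightward movement is at least $\beta(Q)+\alpha w_j$. If $Q'$ runs leftwards, its leftward movement is at least $\beta(Q')+\alpha w_j$. Otherwise, the joining edge moves at least $\alpha w_j$ columns to the left. In either case, the movement within the slab in each direction is at least

$$\beta(Q)+\beta(Q')+\alpha w_j\ \ge\ (2h_j-1)\alpha w_j.$$

Summing over the $r$ slabs proves the claim.

The tour therefore costs at least $2w+2(h-1)\alpha w\ge2\alpha hw$. Its ratio to the optimum exceeds $2\alpha h/(h+2)$, which tends to 2 as $r$ and $k$ grow. □

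Adding a suitable constant to all costs lowers the ratio to any smaller value above 1, so the $5/3$ statement of [7] follows as well.

## 4 Concluding remarks

The hardness of the best compatible tour problem does not require a complicated or input-dependent family of tight sets. One half-integral point for each input size suffices, and the only restriction it imposes on a tour is to contain a prescribed perfect matching.

Theorem 2 gives only a lower bound on the worst-case ratio of the heuristic, and its proof uses the freedom to choose among basic optimal solutions. We do not know whether a best compatible tour of a metric instance always costs at most twice the optimum.
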